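# The Sharp Spectral Gap Threshold for Multilayer Network Regression with Community-Based Centrality

Claude

*Autonomous unpublished manuscript*

*Abstract:* Han, Wang and Ying regress a response on the community averages of eigenvector centrality in a noisy multilayer network with $N$ nodes. They prove consistency when the spectral gap $\delta$ satisfies $\delta\gg\sqrt N$. We determine how large the gap has to be. For networks of arbitrary rank with bounded nonnegative weights and Gaussian measurement error, the centrality coefficient can be estimated uniformly consistently if and only if
$$\delta\gg \sqrt N\,\frac{(\log\log N)^3}{(\log N)^{5/2}}.$$
The same gap suffices for independent sub-Gaussian errors of unknown distribution, under a mild bound on the degrees. For Gaussian errors we also show that the normal limit of the noiseless regression is attainable exactly when $\delta\gg\sqrt N$, where the earlier condition was $\delta\gg N$.

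*Key words and phrases:* Eigenvector centrality, measurement error, minimax lower bound, multilayer network, spectral gap.

## 1. Introduction

Eigenvector centrality is a common regressor for outcomes observed on a network. It is usually computed from noisy edge weights, and its stability then depends on the gap $\delta$ between the two largest eigenvalues of the true network. For multilayer networks, Han, Wang and Ying (2023) introduced the model CC-MNetR, whose regressor averages centrality over layers and over known communities. With centrality scaled by $\sqrt N$, their Theorem 4 gives consistency of least squares if $\delta/\sqrt N\to\infty$. Their Theorem 5(ii) gives asymptotic normality if $\delta/N\to\infty$, which no network with bounded weights satisfies.

The noise has operator norm of order $\sqrt N$, so the first condition looks unavoidable. In this paper we show that for independent errors it is not, and that the exact threshold is
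$$\delta_N^*:=\sqrt N\,(\log\log N)^3(\log N)^{-5/2}.\tag{1.1}$$
The reason for this form is as follows. About $J\asymp\log N/\log\log N$ moments of the true network can be estimated, and they resolve a gap of order $\lambda_1/J^2$ below the top eigenvalue $\lambda_1$. A nonnegative matrix can conceal $J$ eigenvalues comparable to $\lambda_1$ only if $\lambda_1\lesssim(N\log J/J)^{1/2}$. These two scales combine to give (1.1).

Regression on noisy single-layer eigenvectors is studied by Cai et al. (2021), Le and Li (2022) and Cai (2022). Li, de Paula and Wang (2026) estimate spillovers after denoising a low-rank plus sparse network. Closer to our problem are results on linear forms of eigenvectors. Koltchinskii and Xia (2016) allow any rank but need a gap larger than the norm of the noise. Li et al. (2021), Agterberg (2023) and Liu, Wang and Wang (2026) allow much smaller gaps, for low-rank signals whose target eigenvalue exceeds the norm of the noise. We assume neither low rank nor such an eigenvalue.

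Several of our tools come from other settings. Kong and Valiant (2018) use moments to estimate a functional of a vector that cannot itself be estimated. Epperly, Lin and Nakatsukasa (2022) analyze the Rayleigh–Ritz method with noisy matrices, and polynomials that vanish at outlying eigenvalues are classical (Axelsson and Lindskog, 1986). Lemma 2 is a regularity lemma in the spirit of Frieze and Kannan (1999). It draws on the link between many large eigenvalues and small sets (Arora, Barak and Steurer, 2010) and on random projection of a spectral embedding (Lee, Oveis Gharan and Trevisan, 2014). The scale $\log J/J$ is familiar from detection in block models with many groups (Banks et al., 2016). Our lower bound uses the cavity method (Talagrand, 2011).

Our contributions are (1) an estimator that is consistent whenever $\delta\gg\delta_N^*$; (2) a matching lower bound for all estimators; and (3) the exact gap needed to recover the noiseless normal limit. The first two form the main result.

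Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material.

## 2. Methodology

### 2.1 The multilayer regression model

There are $N$ nodes, $L$ layers and $R$ known communities. The numbers $L$ and $R$ are fixed, and $n=NL$. The supra-adjacency matrix $B_0\in\mathbb R^{n\times n}$ is symmetric and nonnegative, with eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ and gap $\delta=\lambda_1-\lambda_2$. Its nonnegative unit leading eigenvector is $u=\operatorname{vec}(V)$, with $V\in\mathbb R^{N\times L}$. We write $\|\cdot\|$ for the Euclidean and operator norms. By the Perron–Frobenius theorem, $\lambda=\|B_0\|\ge\delta/2$.

The community-based centrality $Z_i$ is the average of $\sqrt N V_{j\ell}$ over all layers $\ell$ and all nodes $j$ in the community of $i$. Let $S$ be the $N\times R$ membership matrix, and put $\bar S=S(S^\top S)^{-1/2}$ and $Q=L^{-1/2}1_L\otimes\bar S$. Then $Q$ has orthonormal columns, and
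$$Z=\sqrt{N/L}\,\bar S\theta,\qquad \theta:=Q^\top u.\tag{2.1}$$
We observe $S$, the covariates $X$, and
$$y=X\beta_X+Z\beta_Z+\varepsilon,\qquad B=B_0+E_0 .\tag{2.2}$$
Thus the regression depends on the network only through $\theta\in\mathbb R^R$.

### 2.2 Community-based centrality from network moments

The construction uses the constants $\sigma,\nu,b$ of Section 3.1, but neither $\lambda$ nor $\delta$. Put
$$J=\Big\lceil\frac{\nu\log n}{100\log\log n}\Big\rceil,\qquad m=\lceil n^{3/5}\rceil .$$

**Definition 1.** Take a partition of $\{1,\dots,n\}$ into at most $g$ sets, and a positive vector $w$ whose squared entries are integers with $\|w\|^2\le2n$. The restrictions of $w$ to these sets span a subspace. Let $\mathcal P_g$ be the family of orthogonal projections onto all such subspaces.

There are $\binom{2n}{n}$ choices of $w$, so $|\mathcal P_g|\le(4g)^n$.

**Step 1 (Replicates).** Let $p_0=1/2$ and $p_t=1/(4J+2)$ for $1\le t\le 2J+1$.

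- If $E_0$ is Gaussian with known variances, draw independent matrices $W_t$ distributed as $E_0/\sqrt{p_t}$, and set $B^{(t)}=B+W_t-\sum_jp_jW_j$.
- Otherwise, assign each pair $i\le j$ independently to fold $t$ with probability $p_t$. Let the symmetric matrix $B^{(t)}$ equal $B/p_t$ on fold $t$ and zero elsewhere.

Both kinds of splitting are known; see, for example, Rasines and Young (2023) and Bao et al. (2026).

**Step 2 (Pilot subspace).** Let $C_0$ be a large constant depending on $\sigma$. Let $\hat B$ minimize $\|A\|$ over the symmetric matrices $A$ with entries in $[0,b]$ that satisfy
$$\|B^{(0)}-A\|\le C_0\sqrt n,\qquad \max_{\Pi\in\mathcal P_g}\|\Pi(B^{(0)}-A)\Pi\|_F\le C_0\sqrt{n\log g}\quad(2\le g\le n^{\nu/2}).\tag{2.3}$$
Consider the span of the columns of $Q$ and of the $m$ eigenvectors of $\hat B$ whose eigenvalues have largest modulus. Let $U$ be an orthonormal basis of it whose first $R$ columns are $Q$.

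**Step 3 (Moments).** Put $\Lambda=\|B^{(0)}\|+\sqrt n\log n$ and $\xi=n^{1/2-\nu/3}/\Lambda$. Let $\hat M_j$ be the symmetric part of $\Lambda^{-j}U^\top B^{(1)}\cdots B^{(j)}U$, with $\hat M_0=I$. Form the block matrices
$$\hat G_0=(\hat M_{i+j})_{i,j=0}^J,\qquad \hat G_1=(\hat M_{i+j+1})_{i,j=0}^J .$$

**Step 4 (Penalized Rayleigh–Ritz).** Let $\hat c$ solve
$$\max_c\ c^\top(\hat G_1-\xi I)c\quad\text{subject to}\quad c^\top(\hat G_0+2\xi I)c=1.\tag{2.4}$$
Let $\hat\theta$ consist of the absolute values of the first $R$ coordinates of $\hat G_0\hat c$.

Problem (2.3) has exponentially many constraints. The *fast version* takes $\hat B=B^{(0)}$ instead and runs in polynomial time.

### 2.3 The second-stage regression

Let $\hat\beta$ be the least squares coefficient of $y$ on $(X,\hat Z)$, where $\hat Z=\sqrt{N/L}\,\bar S\hat\theta$.

For inference under Gaussian errors we use a simpler first stage, based on the imaginary-noise correction of Stefanski (1989). Draw an independent copy $E'$ of $E_0$. Let $\check\Pi$ be the spectral projector of $B+\mathrm iE'$ for the eigenvalue with largest real part. With $q=1_n/\sqrt n$, put
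$$\check\theta=\operatorname{Re}(Q^\top\check\Pi q)\big/|q^\top\check\Pi q|^{1/2},$$
and let $\check\beta$ be the corresponding least squares coefficient. Each estimator is set to zero when it is undefined.

## 3. Theoretical results

### 3.1 Model assumptions

The network and the communities are deterministic. Limits are taken along arbitrary sequences that satisfy the assumptions with fixed constants and bounded $\beta_Z$. The upper bounds are therefore uniform.

**Assumption 1. (Noise Structure)** The matrix $E_0$ is symmetric. Its entries on and above the diagonal are independent, and $\mathbb E\exp(tE_{0,ij})\le\exp(\sigma^2t^2/2)$ for all real $t$. In addition, one of the following holds:

- (a) the entries are Gaussian with known, possibly unequal, variances, in which case we set $\nu=1/5$;
- (b) their distributions are unknown, and every row sum of $B_0$ is at most $n^{1-\nu}$, where $0<\nu\le1/5$.

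Case (a) contains both noise examples of Han, Wang and Ying (2023) when the variance is known. Case (b) allows Bernoulli edges. Their theorems assume only $\mathbb E\|E_0\|^2=O(N)$. Some strengthening is needed, because under that assumption alone $\delta\gg\sqrt N$ cannot be relaxed (see the end of Section S4).

**Assumption 2. (Design)** The pairs $(X_i,\varepsilon_i)$ are i.i.d. from a fixed law, with $\mathbb EX_i=0$, $\mathbb EX_iX_i^\top=V_X\succ0$, $\mathbb E[\varepsilon_i|X_i]=0$ and $\mathbb E[\varepsilon_i^2|X_i]=\sigma_y^2>0$. The smallest community size tends to infinity.

**Assumption 3. (Weights and Centrality)** The entries of $B_0$ lie in $[0,b]$ and $q^\top u\ge\rho$, where $b\ge1$ and $0<\rho<L^{-1/2}$.

The last condition bounds the average centrality from below, whereas their Assumption 4 bounds the centrality of every node. Since $q$ lies in the column space of $Q$, it gives $\|\theta\|\ge\rho$. No rank condition on $V$ is imposed. We write $\mathcal B_N(d)$ for the class of networks that satisfy Assumption 3 and have $\delta\ge d$.

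### 3.2 Consistency with measurement error

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $\delta/\delta_N^*\to\infty$, then*
$$\hat\beta_Z-\beta_Z=O_P\big(\sqrt{\delta_N^*/\delta}\big),\qquad \sqrt N(\hat\beta_X-\beta_X)\xrightarrow{d}\mathcal N(0,\sigma_y^2V_X^{-1}).$$

*(ii) The same statement holds for the fast version, with $\delta_N^*$ replaced by $\sqrt N(\log\log N/\log N)^2$.*

Both parts cover networks whose whole spectrum is of smaller order than $\|E_0\|$.

For lower bounds we use the *Gaussian model*. In it, Assumptions 1(a) and 2 hold, the noise variances in the first layer all equal $\sigma^2>0$, the vector $\varepsilon$ is Gaussian, and $X,\varepsilon,E_0$ are independent.

**Theorem 2.** *In the Gaussian model, suppose $\liminf d_N/\delta_N^*<\infty$. Then for some $c>0$,*
$$\limsup_{N\to\infty}\ \inf_T\ \sup_{B_0\in\mathcal B_N(d_N),\ |\beta_Z|\le2}\mathbb P(|T-\beta_Z|>c)\ge\frac13,$$
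*where $T$ ranges over all estimators. Consequently, a uniformly consistent estimator of $\beta_Z$ over this class exists if and only if $d_N/\delta_N^*\to\infty$.*

The networks used in the proof are multiplexes with identity interlayer blocks and no self-loops. All their nodes have comparable centrality, and their row sums obey Assumption 1(b). The threshold is therefore sharp in both cases of Assumption 1.

### 3.3 Asymptotic normality with measurement error

**Theorem 3.** *(i) Under Assumptions 1(a), 2 and 3, if $\delta/\sqrt N\to\infty$, then*
$$\sqrt{Z^\top Z/\sigma_y^2}\,(\check\beta_Z-\beta_Z)\xrightarrow{d}\mathcal N(0,1).\tag{3.1}$$

*(ii) In the Gaussian model, if $\liminf d_N/\sqrt N<\infty$, then no estimator satisfies (3.1) along every sequence with $B_0\in\mathcal B_N(d_N)$ and $|\beta_Z|\le2$.*

Part (i) rests on the bound $\check\theta-\theta=O_P(1/\delta)$. Koltchinskii and Xia (2016, Corollary 1.5) obtained this rate for linear forms from two observations with i.i.d. Gaussian noise. We give a short proof that allows symmetric noise with unequal variances.

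## 4. Concluding remarks

Under Gaussian measurement error, CC-MNetR has two thresholds: $\delta_N^*$ for consistency, and $\sqrt N$ for inference as accurate as with a noiseless network. The results are asymptotic. The degree $J$ grows very slowly, and we make no claim about finite-sample performance. We do not know whether the factor $(\log N)^{1/2}/\log\log N$ between the two parts of Theorem 1 can be removed in polynomial time.

# Supplementary Material

Throughout, $N$ is large, $C$ is a constant that may change from line to line, and "with high probability" means with probability tending to one. Besides the Weyl, Davis–Kahan and Chernoff inequalities, we use the following standard facts (Vershynin, 2018; Tropp, 2012).

**(F1)** A ball of radius $a$ in $\mathbb R^\ell$ contains an $\epsilon$-net of at most $(1+2a/\epsilon)^\ell$ points.

**(F2)** Let $E$ be symmetric, with independent upper entries that are sub-Gaussian with parameter $\tau$. Then $\mathbb P(|\langle E,M\rangle|>t\|M\|_F)\le2e^{-t^2/(4\tau^2)}$ for fixed $M$. Hence, by (F1), for fixed $F,G$ with at most $\ell$ columns, $\|F^\top EG\|\le C\tau\sqrt\ell\,\|F\|\|G\|$ with probability at least $1-2e^{-\ell}$.

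**(F3)** Let $Y_j$ be independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le a$ and $\|\sum\mathbb EY_j^2\|\le v$. Then $\mathbb P(\|\sum Y_j\|>t)\le2n\exp\{-t^2/(2v+2at/3)\}$.

## S1. Four lemmas

The first lemma reduces the regression to the estimation of $\theta$.

**Lemma 1.** *Under Assumptions 2 and 3, let $\hat\theta$ be any estimator with $r:=\|\hat\theta-\theta\|=o_P(1)$. Then the second-stage estimator satisfies $\sqrt N(\hat\beta_X-\beta_X)\xrightarrow{d}\mathcal N(0,\sigma_y^2V_X^{-1})$ and*
$$\hat\beta_Z-\beta_Z=Z^\top\varepsilon/Z^\top Z+O_P(r)+o_P(N^{-1/2}).$$
*Moreover, $Z^\top\varepsilon/(\sigma_y\|Z\|)\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* By second moments, $\bar S^\top X$ and $\bar S^\top\varepsilon$ are $O_P(1)$. Hence $X^\top\hat Z/N=O_P(N^{-1/2})$. Also $X^\top X/N\to V_X$ in probability, $\hat Z^\top\hat Z/N=Z^\top Z/N+O_P(r)$, and $Z^\top Z/N\in[\rho^2/L,1/L]$. The error $e=\varepsilon+(Z-\hat Z)\beta_Z$ satisfies
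$$X^\top e/N=X^\top\varepsilon/N+O_P(rN^{-1/2}),\qquad \hat Z^\top e/N=Z^\top\varepsilon/N+O_P(r).$$
Solving the normal equations gives the expansion of $\hat\beta_Z$, and also $\sqrt N(\hat\beta_X-\beta_X)=V_X^{-1}X^\top\varepsilon/\sqrt N+o_P(1)$. The ratio $\max_iZ_i^2/\|Z\|^2$ is at most the reciprocal of the smallest community size. Both limits now follow from the Lindeberg theorem. ∎

The second lemma shows that $k$ large eigenvalues are visible on a partition with polynomially many parts. Let $|\Delta|$ denote the entrywise absolute value of $\Delta$.

**Lemma 2.** *There is an absolute integer $c_1$ such that, for every symmetric $\Delta\in\mathbb R^{n\times n}$ and $2\le k\le n$,*
$$\lambda_k(\Delta)\le\tfrac1{16}\big\||\Delta|\big\|+\sqrt{2/k}\,\max_{\Pi\in\mathcal P_g}\|\Pi\Delta\Pi\|_F,\qquad g=k^{c_1}.$$

*Proof.* Let $P$ project onto the top $k$ eigenvectors of $\Delta$, and put $w_i^2=\lfloor nP_{ii}/k\rfloor+1$. Then $\|w\|^2\le2n$, and $P_{ij}=(k/n)w_iw_j\,x_i^\top x_j$ for some vectors $x_i$ in the unit ball of $\mathbb R^k$.

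Put $\epsilon=1/96$ and $\ell=\lceil32\epsilon^{-2}\log(8k/\epsilon)\rceil$. Let $G$ be an $\ell\times k$ matrix with i.i.d. $\mathcal N(0,1/\ell)$ entries. For fixed $x$, the chi-square tail bound gives $|\|Gx\|^2-\|x\|^2|\le\epsilon\|x\|^2/2$ except with probability $2e^{-\ell\epsilon^2/32}$. Apply this to $x_i$, $x_j$ and $x_i\pm x_j$. For each pair $(i,j)$, with probability at least $1-\epsilon/k$,
$$\|Gx_i\|,\|Gx_j\|\le2,\qquad |(Gx_i)^\top Gx_j-x_i^\top x_j|\le\epsilon/2.\tag{S.1}$$

Fix an $\epsilon/8$-net of the ball of radius 2 in $\mathbb R^\ell$ with at most $k^{c_1}$ points, and let $z_i$ be the net point nearest to $Gx_i$. On (S.1) we have $|z_i^\top z_j-x_i^\top x_j|\le\epsilon$. Define
$$h_{ij}=\operatorname{sign}(z_i^\top z_j)\min\{(|z_i^\top z_j|-\epsilon)_+,1\},\qquad M_{ij}=(k/n)w_iw_jh_{ij}.$$
On (S.1), $|h_{ij}|\le|x_i^\top x_j|$ and $|h_{ij}-x_i^\top x_j|\le2\epsilon$. Hence $\mathbb Eh_{ij}^2\le(x_i^\top x_j)^2+\epsilon/k$ and $\mathbb E|h_{ij}-x_i^\top x_j|\le3\epsilon$. It follows that
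$$\mathbb E\|M\|_F^2\le k+4\epsilon k\le2k,\qquad \mathbb E\langle\Delta,P-M\rangle\le3\epsilon\frac kn\,w^\top|\Delta|w\le\frac k{16}\big\||\Delta|\big\|.$$

The level sets of $i\mapsto z_i$, together with $w$, define some $\Pi\in\mathcal P_g$ with $M=\Pi M\Pi$. Therefore $\mathbb E\langle\Delta,M\rangle\le\sqrt{2k}\max_\Pi\|\Pi\Delta\Pi\|_F$. Since $k\lambda_k(\Delta)\le\langle\Delta,P\rangle$, the lemma follows. ∎

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Call $p$ *admissible* if $\deg p\le J$, $p(1)=1$ and $|p|_1\le3^J$.

**Lemma 3.** *(i) Some admissible $p$ satisfies $(1-x)p(x)^2\le J^{-2}$ on $[-1,1]$.*

*(ii) Let $1\le k\le J/48$, and let $\Sigma\subset[-1,1]$ have at most $2k$ points outside $[-1/2,1/2]$. Then some admissible $p$ satisfies $(1-x)p(x)^2\le k^{-2}2^{-J/(12k)}$ on $\Sigma$.*

*Proof.* Let $T_j$ be the Chebyshev polynomials and $F_k=(1+2\sum_{j=1}^kT_j)/(2k+1)$. Then $F_k(1)=1$, $|F_k|_1\le3^k$, and
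$$F_k(\cos t)=\frac{\sin((k+1/2)t)}{(2k+1)\sin(t/2)}.$$
So $(1-x)F_k(x)^2\le k^{-2}$ on $[-1,1]$, and $p=F_J$ proves (i).

For (ii), put $w=2^{-J/(12k)}\le1/16$ and
$$p(x)=x^{J-3k}\,F_k\Big(1-\frac{2(1-x)}w\Big)\prod_{\mu\in\Sigma,\ |\mu|>1/2,\ \mu<1-w}\frac{x-\mu}{1-\mu}.$$
We have $|p|_1\le(12/w)^k(2/w)^{2k}\le w^{-5k}=2^{5J/12}$, so $p$ is admissible. On $[1-w,1]$, both $x$ and the factors of the product lie in $[0,1]$, so $(1-x)p^2\le w/k^2$. On $[-1/2,1/2]$ we have $|p|\le2^{-(J-3k)}2^{5J/12}\le2^{-J/2}$, so $(1-x)p^2\le2^{1-J}\le w/k^2$. At the remaining points of $\Sigma$, $p$ vanishes. ∎

The last lemma bounds what one row of a noisy network reveals about a hidden sign.

**Lemma 4.** *Let $a$ be uniform on $2K$ labels, two of which are $a_+$ and $a_-$, and put $\chi=1\{a=a_+\}-1\{a=a_-\}$. Let $\zeta$ be independent of $a$ and take finitely many values. Given $(a,\zeta)$, let $Y\sim\mathcal N(\mu_a(\zeta),I)$, where always $\|\mu_a(\zeta)\|^2\le\Gamma$. Let $v,b_1,b_2,b_3$ be vector functions of $\zeta$ with $\mu_{a_+}-\mu_{a_-}=b_1+b_2+b_3$. Then*
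$$\mathbb E\big\|\mathbb E[\chi v\,|\,Y]\big\|^2\le K^{-2}e^{9\Gamma}\sum_{l=1}^3\mathbb E\big|(v^\top v')(b_l^\top b_l')\big|,$$
*where primes denote evaluation at an independent copy of $\zeta$.*

*Proof.* Let $\ell_\mu(Y)=\exp(\mu^\top Y-\|\mu\|^2/2)$, let $\mathbb E_0$ be expectation for standard normal $Y$, and put $\bar\mu=\mathbb E\mu_a(\zeta)$. By Jensen's inequality, the density of $Y$ relative to $\mathcal N(0,I)$ is at least $e^{-\Gamma/2}\ell_{\bar\mu}$. By Bayes' formula, the left side of the claim is at most
$$\frac{e^{\Gamma/2}}{4K^2}\,\mathbb E_0\frac{\|\mathbb E_\zeta[v(\ell_{\mu_{a_+}}-\ell_{\mu_{a_-}})]\|^2}{\ell_{\bar\mu}}=\frac{e^{\Gamma/2}}{4K^2}\sum_{j\ge1}\frac{\|\mathbb E[v\otimes(z_+^{\otimes j}-z_-^{\otimes j})]\|^2}{j!},$$
where $z_\pm=\mu_{a_\pm}-\bar\mu$. The equality comes from expanding the exponential in the identity $\mathbb E_0[\ell_\mu\ell_{\mu'}/\ell_{\bar\mu}]=\exp\{(\mu-\bar\mu)^\top(\mu'-\bar\mu)\}$.

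By telescoping, $z_+^{\otimes j}-z_-^{\otimes j}$ is the sum of the $3j$ tensors $T=z_+^{\otimes i}\otimes b_l\otimes z_-^{\otimes(j-1-i)}$. Since $\|z_\pm\|^2\le4\Gamma$, each satisfies
$$\|\mathbb E[v\otimes T]\|^2=\mathbb E[(v^\top v')\langle T,T'\rangle]\le(4\Gamma)^{j-1}\,\mathbb E|(v^\top v')(b_l^\top b_l')|.$$
By the Cauchy–Schwarz inequality, the $j$-th numerator is at most $3j^2(4\Gamma)^{j-1}$ times the sum over $l$ in the claim. Finally, $\sum_jj^2x^{j-1}/j!=(1+x)e^x\le e^{2x}$. ∎

## S2. Proof of Theorem 1

Let $e_n=\sqrt{n\log J}\,J^{-5/2}$ in part (i) and $e_n=\sqrt n\,J^{-2}$ in part (ii). These have the orders stated in the theorem, so $\lambda\ge\delta/2\gg e_n$. Since $\delta\le2bn$, we also have $N^{-1/2}=o(\sqrt{e_n/\delta})$. By Lemma 1, it suffices to show that $\|\hat\theta-\theta\|\le C\sqrt{e_n/\delta}$ with high probability.

**Step 1: Stochastic errors.** Write $B^{(t)}=B_0+\Xi^{(t)}+E^{(t)}$ as follows.

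In case (a), take $\Xi^{(t)}=0$. If an entry of $E_0$ has variance $s^2$, the corresponding entries of $E^{(t)}$ and $E^{(t')}$ have covariance $s^21\{t=t'\}/p_t$. Thus the $E^{(t)}$ are independent.

In case (b), let $E^{(t)}$ be $E_0/p_t$ restricted to fold $t$. The remainder $\Xi^{(t)}$ depends only on the folds and has independent centered entries. By (F3) with $a=b/p_t$ and $v=bn^{1-\nu}/p_t$, with high probability
$$\max_t\|\Xi^{(t)}\|\le n^{1/2-\nu/2}\log n.\tag{S.2}$$
Condition on folds that satisfy (S.2).

In both cases the $E^{(t)}$ are now independent, and they have independent sub-Gaussian entries with parameter $\sigma/p_t$. By (F2), with high probability $\|B^{(0)}-B_0\|\le C_0\sqrt n$ and $\max_t\|B^{(t)}-B_0\|=o(\sqrt n\log n)$. Hence
$$\lambda\le\Lambda,\qquad \max_t\|B^{(t)}\|\le\Lambda,\qquad 7\Lambda/\lambda\le(\log n)^4.\tag{S.3}$$

For $\Pi\in\mathcal P_g$ with $g\le n^{\nu/2}$, the matrices $\Pi M\Pi$ form a space of dimension at most $g^2\le n$. Take a $1/2$-net of its Frobenius unit ball. Over all $\Pi\in\mathcal P_g$ this gives at most $(20g)^n$ matrices. By (F2) and a union bound, with high probability $\|\Pi E^{(0)}\Pi\|_F\le\frac12C_0\sqrt{n\log g}$ for all $g$ and $\Pi$ in (2.3). By (S.2), $\|\Pi\Xi^{(0)}\Pi\|_F\le\sqrt g\,\|\Xi^{(0)}\|=o(\sqrt n)$. So $B_0$ satisfies (2.3).

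Define $M_j=\Lambda^{-j}U^\top B_0^jU$, and form $G_0,G_1$ from these blocks. We have
$$B^{(1)}\cdots B^{(j)}-B_0^j=\sum_{t=1}^jB^{(1)}\cdots B^{(t-1)}(\Xi^{(t)}+E^{(t)})B_0^{j-t}.$$
In the $t$-th term, $E^{(t)}$ is independent of $U$ and of the other factors. By (F2), (S.2) and (S.3), with high probability
$$\max_j\|\hat M_j-M_j\|\le CJ\big(n^{1/2-\nu/2}\log n+J\sqrt{m+R}\big)/\Lambda .$$
Passing to the block matrices costs a factor $J+1$, so
$$\|\hat G_0-G_0\|\le\xi,\qquad\|\hat G_1-G_1\|\le\xi.\tag{S.4}$$
The rest of the proof is deterministic on these events.

**Step 2: The spectrum outside the pilot subspace.** Put $P_\perp=I-UU^\top$, $H=P_\perp B_0P_\perp$ and $\eta=\sqrt{b\lambda}\,n^{1/5}$. Since $\lambda\gg n^{2/5}$, we have $\eta\le\lambda/8$. A matrix $A$ with entries in $[0,b]$ and $\|A\|\le\lambda$ satisfies $\|A\|_F^2\le b\,1^\top A1\le bn\lambda$. Its $(m+1)$-th singular value is therefore at most $\eta$.

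In part (i), $\|\hat B\|\le\lambda$ because $B_0$ is feasible. So $\|P_\perp\hat BP_\perp\|\le\eta$, and $\|B_0-\hat B\|\le2C_0\sqrt n$. In part (ii), Weyl's inequality gives $\|P_\perp\hat BP_\perp\|\le\eta+C_0\sqrt n$, and $\|B_0-\hat B\|\le C_0\sqrt n$. In both parts,
$$\|H\|\le\eta+2C_0\sqrt n.\tag{S.5}$$

In part (i), put $\Delta=B_0-\hat B$. Nonnegativity gives $|\Delta|\le B_0+\hat B$ entrywise, so $\||\Delta|\|\le2\lambda$. Both matrices satisfy (2.3), and $J^{c_1}\le n^{\nu/2}$. Lemma 2 thus gives $\lambda_k(\pm\Delta)\le\lambda/8+C_1\sqrt{n\log J/k}$ for $2\le k\le J$, with a constant $C_1$. By interlacing and Weyl's inequality,
$$\lambda_k(\pm H)\le\lambda/4+\tau_k/4,\qquad\text{where }\tau_k:=4C_1\sqrt{n\log J/k}.\tag{S.6}$$

**Step 3: Choice of a polynomial.** Let $\Sigma\subset[-1,1]$ be the spectrum of $\bar H=H/\lambda$. We claim that some admissible $p$ satisfies
$$\lambda\max_{x\in\Sigma}(1-x)p(x)^2\le Ce_n.\tag{S.7}$$

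If $\lambda\ge8C_0\sqrt n$, then (S.5) gives $\|H\|\le\lambda/2$ and $\|H\|^2/\lambda\le C\sqrt n$. With $p=x^J$, the left side of (S.7) is at most $2\cdot4^{1-J}\|H\|^2/\lambda\le Ce_n$.

Now let $\lambda<8C_0\sqrt n$. In part (ii), Lemma 3(i) gives (S.7). In part (i), it does so if $\lambda\le\tau_{\lfloor J/48\rfloor}$. Otherwise, since $\lambda\le\tau_1$, there is $2\le k\le J/48$ with $\tau_k<\lambda\le\tau_{k-1}$. By (S.6), $\Sigma$ has at most $2k$ points outside $[-1/2,1/2]$. Lemma 3(ii) then bounds the left side of (S.7) by
$$\tau_{k-1}k^{-2}2^{-J/(12k)}\le Ce_n(J/k)^{5/2}2^{-J/(12k)}\le Ce_n .$$

**Step 4: A good trial vector.** For $c=(c_0,\dots,c_J)$, put $x_c=\sum_j(B_0/\Lambda)^jUc_j$. Then
$$c^\top G_0c=\|x_c\|^2,\qquad \Lambda\,c^\top G_1c=x_c^\top B_0x_c .$$
Let $\tilde u=u-p(\bar H)P_\perp u$. The subtracted vector lies in the range of $P_\perp$, and $(\lambda I-B_0)u=0$. With (S.7), this gives
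$$\|\tilde u\|\ge\|U^\top u\|\ge\rho,\qquad \tilde u^\top(\lambda I-B_0)\tilde u\le Ce_n.\tag{S.8}$$

Put $\bar B=B_0/\lambda$ and $a=U^\top u$. Write $(1-p(x))/(1-x)=\sum_{i<J}r_ix^i$, so that $|r_i|\le1+3^J$. The eigenvector equation gives $(I-\bar H)P_\perp u=P_\perp\bar BUa$, and hence
$$\tilde u=Ua+\sum_{i<J}r_i(P_\perp\bar B)^{i+1}Ua .$$
Applying $P_\perp\bar B=\bar B-UU^\top\bar B$ to a vector $\sum_j\bar B^jUa_j$ raises its degree by one and at most doubles $\sum_j\|a_j\|$. Therefore $\tilde u=x_{\tilde c}$ for some $\tilde c$ with $\|\tilde c\|\le(7\Lambda/\lambda)^J$. By (S.3) and the definition of $J$,
$$\Lambda\xi\|\tilde c\|^2\le n^{1/2-\nu/3}(\log n)^{8J}\le n^{1/2-\nu/5}\le e_n.\tag{S.9}$$

**Step 5: The maximizer.** By (S.4), $\hat G_0+2\xi I\succeq G_0+\xi I$, so (2.4) has a solution. Let $\hat\lambda$ be $\Lambda$ times its value. Testing (2.4) with a multiple of $\tilde c$ and using (S.4), (S.8) and (S.9), we get
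$$\lambda-\hat\lambda\le\rho^{-2}\big\{\tilde u^\top(\lambda I-B_0)\tilde u+5\Lambda\xi\|\tilde c\|^2\big\}\le Ce_n .$$

Let $x=x_{\hat c}$ and $t=u^\top x$. By (S.4), $\|x\|^2+\xi\|\hat c\|^2\le1$ and
$$\hat\lambda\le x^\top B_0x\le\lambda\|x\|^2-\delta(\|x\|^2-t^2).$$
Since $\lambda\ge\delta/2$, it follows that $\lambda-\hat\lambda\ge\delta(1-t^2)/2$. Therefore
$$\min_\pm\|x\pm u\|^2\le2(1-t^2)\le Ce_n/\delta .$$

The first $R$ coordinates of $G_0\hat c$ are $Q^\top x$. Also $\|(\hat G_0-G_0)\hat c\|\le\sqrt\xi\le C\sqrt{e_n/\delta}$, because $\Lambda\ge\delta/2$. Since $\theta$ is nonnegative, taking absolute values gives $\|\hat\theta-\theta\|\le C\sqrt{e_n/\delta}$. ∎

## S3. Proof of Theorem 2

Pass to a subsequence on which $d_N/\delta_N^*$ is bounded. Put
$$K=4\Big\lceil\frac{2\log N}{\log\log N}\Big\rceil,\qquad d=M\sqrt{N\log K}\,K^{-5/2},\qquad\alpha=d/N,$$
where the constant $M$ is large enough that $d\ge4d_N$. We will choose a small constant $D\in(0,1]$, and then a small constant $\kappa\in(0,1/16]$.

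A label is a pair $a=(k,s)\in\mathbb Z_K\times\{\pm1\}$. Write $a\sim a'$ if $s=s'$ and $k-k'=\pm1$, so that the labels form two cycles. Let $I_1=\{1,\dots,K/4\}$ and $I_2=I_1+K/2$, and define
$$g(a)=s1\{k\in I_1\},\qquad f(a)=s1\{k\in I_2\},\qquad\phi=1+\kappa g.$$
For $\omega\in\{0,1\}$, let
$$t_\omega(a,a')=2DK^3\,1\{a\sim a'\}+\phi(a)\phi(a')+\tfrac\omega2f(a)f(a')>0 .$$
Give the nodes i.i.d. uniform labels $a_i=(k_i,s_i)$. Under hypothesis $\omega$, set $A_{ii}=0$ and $A_{ij}=\alpha t_\omega(a_i,a_j)$ for $i\ne j$. With $e_1$ the first unit vector of $\mathbb R^L$, let
$$B_0=e_1e_1^\top\otimes A+(1_L1_L^\top-I_L)\otimes I_N .$$
The weights lie in $[0,1]$, and the row sums are at most $N^{1/2+o(1)}$.

**Step 1: The two hypotheses have different centralities.** In this step, inner products refer to the uniform law on labels, and all $O(\cdot)$ constants are absolute. The operator with kernel $t_\omega$ is
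$$\mathcal T_\omega=2DK^2I-\mathcal L+\phi\otimes\phi+\tfrac\omega2f\otimes f,$$
where $\mathcal Lh(k,s)=DK^2\{2h(k,s)-h(k-1,s)-h(k+1,s)\}$.

For $\kappa=0$, the operator $\mathcal T_\omega-2DK^2I$ has eigenvalue 1 on constants, and its other eigenvalues are at most $\|f\|^2/2=1/8$. Also $\|\phi\otimes\phi-1\otimes1\|\le\kappa$. So in general its top eigenvalue is $\mu=1+O(\kappa)$, with gap at least $3/4$. Its top eigenfunction $\psi_\omega$, scaled to have mean one, satisfies $\|\psi_\omega-1\|=O(\kappa)$ and
$$(\mu+\mathcal L)\psi_\omega=\langle\phi,\psi_\omega\rangle\phi+\tfrac\omega2\langle f,\psi_\omega\rangle f.\tag{S.10}$$
The right side is $1+O(\kappa)$ pointwise, and $\mu(\mu+\mathcal L)^{-1}$ is a stochastic matrix. Thus $\|\psi_\omega-1\|_\infty=O(\kappa)$.

Let $h_\omega=(1+\mathcal L-\frac\omega2f\otimes f)^{-1}g$. Projecting (S.10) onto the functions with mean zero gives $\|\psi_\omega-1-\kappa h_\omega\|=O(\kappa^2)$. Hence
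$$\|\psi_\omega\|^2=1+\kappa^2\|h_\omega\|^2+O(\kappa^3).\tag{S.11}$$

Write $h_\omega(k,s)=s\bar h_\omega(k)$. On one cycle, $\mathcal L$ has eigenvalues $4DK^2\sin^2(\pi j/K)\ge16Dj^2$ for $|j|\le K/2$. By Fourier expansion, every entry of $e^{-t\mathcal L}$ on that cycle is at least $1/(2K)$ when $t\ge1/D$. So every entry of $G=(1+\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathcal L}dt$ is at least $e^{-1/D}/(2K)$.

It follows that $\bar h_0=G1_{I_1}$ and $G1_{I_2}$ are pointwise at least $\gamma:=e^{-1/D}/8$. The Neumann series for $\bar h_1$ has nonnegative terms, so
$$\bar h_1\ge\bar h_0+\tfrac12\langle1_{I_2},\bar h_0\rangle G1_{I_2}\ge\bar h_0+\gamma^2/8 .$$
Thus $\|h_1\|^2-\|h_0\|^2\ge\gamma^3/4$. By (S.11), for $\kappa$ small in terms of $D$,
$$\|\psi_1\|-\|\psi_0\|\ge c_*>0,\tag{S.12}$$
with $c_*$ independent of $N$.

**Step 2: The networks belong to the class.** Let $\mathcal E$ be the event that every label frequency $\hat\pi_a$ satisfies $|2K\hat\pi_a-1|\le N^{-1/3}$. It has high probability.

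The vectors that depend only on the label form an invariant subspace of $A$. In its natural orthonormal basis, $A/d$ has entries $\sqrt{\hat\pi_a\hat\pi_{a'}}\,t_\omega(a,a')$, up to a diagonal term of order $1/N$. On $\mathcal E$, this matrix is within $O(K^2N^{-1/3})$ of the matrix of $\mathcal T_\omega$ in operator norm. On the orthogonal complement, $A$ has norm $O(\alpha)$. Hence the gap and the top eigenvalue of $A$ are at least $d/2$, and its unit Perron vector $x$ satisfies
$$\sqrt N x_i=\psi_\omega(a_i)/\|\psi_\omega\|+o(1)\quad\text{uniformly in }i.$$

By Weyl's inequality, $B_0$ has gap at least $d/2-2L\ge d_N$. Its Perron vector is $z\otimes x$, where $z$ is the unit Perron vector of $\lambda_1(A)e_1e_1^\top+1_L1_L^\top-I_L$, and $z\to e_1$. So $q^\top u=L^{-1/2}/\|\psi_\omega\|+o(1)\ge\rho$ for small $\kappa$. Thus $B_0\in\mathcal B_N(d_N)$ on $\mathcal E$.

**Step 3: The observed networks cannot be distinguished.** Only the off-diagonal entries of the first layer depend on $\omega$ or the labels. They are distributed as the sum of two arrays
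$$Y_{ij}=\alpha t_0(a_i,a_j)+\mathcal N(0,\sigma^2/2),\qquad \tilde Y_{ij}=\tfrac{\omega\alpha}2f(a_i)f(a_j)+\mathcal N(0,\sigma^2/2),$$
with independent noises for $i<j$. It suffices to show that the two laws of $\mathcal D=(Y,\tilde Y)$ are close. Rescale both arrays to unit noise variance, and take expectations under $\omega=1$.

For a vector function $v$ of the labels, define $r(v)\ge0$ by
$$r(v)^2=\mathbb E\|\mathbb E[vv^\top|\mathcal D]\|_F^2=\mathbb E(v^\top v')^2,$$
where the prime refers to a conditionally independent copy of the labels given $\mathcal D$. Let $v_k=(s_i1\{k_i=k\})_i$ and $r_k=r(v_k)\le N$. Let $\mathbf f=(f(a_i))_i=\sum_{k\in I_2}v_k$. We have
$$\mathbb E\|\mathbb E[v_kv_l^\top|\mathcal D]\|_F^2=\mathbb E[(v_k^\top v_k')(v_l^\top v_l')]\le r_kr_l,$$
so the triangle inequality gives
$$r(\mathbf f)\le K^2r_*,\qquad r_*:=\max_{k\in I_2}r_k.\tag{S.13}$$

Fix a node $i$ and a position $k\notin I_1$. Let $\zeta$ be the labels of the other nodes, and let $\mathcal D_-$ be the data not involving $i$. Let $\mathcal G$ be the event that no label occurs more than $N/K$ times in $\zeta$. Then $\mathbb P(\mathcal G^c)\le2Ke^{-N/(6K)}\le N^{-2}$.

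Given the labels and $\mathcal D_-$, the data involving $i$ have law $\mathcal N(\mu_{a_i}(\zeta),I)$. Since $N\alpha^2=M^2K^{-5}\log K$, on $\mathcal G$ we have
$$\|\mu_a\|^2\le CN\alpha^2(D^2K^5+1)\le\Gamma:=(\log K)/36,$$
once $D$ is small in terms of $M$ and $\sigma$. This fixes $D$. Because $\phi(k,\pm1)=1$, the difference $\mu_{(k,1)}-\mu_{(k,-1)}$ is a sum of three vectors. With coordinate $i$ deleted, two are multiples of $v_{k-1}$ and $v_{k+1}$ with coefficients at most $C\alpha K^3$. The third is a multiple of $\mathbf f$ with coefficient at most $C\alpha$.

Let $v$ be $v_k$ with coordinate $i$ deleted. Conditioning also on the indicator of $\mathcal G$ can only increase $\mathbb E\|\mathbb E[v_{k,i}v|\mathcal D]\|^2$. Put $\pi=\mathbb P(\mathcal G|\mathcal D_-)$. The event $\mathcal G^c\cup\{\pi<1/2\}$ has probability at most $3N^{-2}$, so it contributes at most $3/N$.

On its complement, apply Lemma 4 conditionally on $\mathcal D_-$ and $\mathcal G$. Under this conditioning, $a_i$ is still uniform and independent of $\zeta$. Removing the conditioning on $\mathcal G$ from the two copies of $\zeta$ costs a factor $\pi^{-2}\le4$. By Jensen's inequality, $r(\cdot)$ can only decrease when coordinate $i$ is deleted and $\mathcal D$ is replaced by $\mathcal D_-$. The Cauchy–Schwarz inequality therefore gives
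$$\mathbb E\|\mathbb E[v_{k,i}v|\mathcal D]\|^2\le\frac3N+CK^{-7/4}\alpha^2r_k\{K^6(r_{k-1}+r_{k+1})+r(\mathbf f)\}.$$

Sum over $i$ and add the diagonal terms of $r_k^2$, which total at most $N$. Using (S.13) and $N\alpha^2K^{6-7/4}=M^2K^{-3/4}\log K$, we obtain
$$r_k^2\le2N+K^{-1/2}r_k\max\{r_{k-1},r_{k+1},r_*\}\qquad(k\notin I_1).$$

Let $\bar r_j$ be the largest $r_k$ among positions at distance at least $j$ from $I_1$. The set $I_2$ is at distance more than $K/4$ from $I_1$. So the last display gives
$$\bar r_j\le\sqrt{2N}+K^{-1/2}\bar r_{j-1}\qquad(1\le j\le K/4).$$
Since $K\log K\sim8\log N$, iteration yields $r_*\le2\sqrt{2N}+K^{-K/8}N\le3\sqrt N$. By (S.13),
$$r(\mathbf f)^2\le9K^4N.\tag{S.14}$$

The array $Y$ has the same law under both hypotheses, and under $\omega=0$ the array $\tilde Y$ is independent standard normal noise. Reveal $Y$, and then the entries of $\tilde Y$ one at a time. Under $\omega=1$, the conditional law of $\tilde Y_{ij}$ is a mixture of the laws $\mathcal N(\alpha_1w,1)$, where $\alpha_1=\alpha/(\sqrt2\sigma)$ and $w=\mathbf f_i\mathbf f_j$. Its chi-square divergence from $\mathcal N(0,1)$ is
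$$\mathbb E[e^{\alpha_1^2ww'}|\text{past}]-1\le\alpha_1^2\,\mathbb E[w|\text{past}]^2+\alpha_1^4,$$
where $w'$ is a conditionally independent copy of $w$. The chi-square divergence dominates the Kullback–Leibler divergence. By the chain rule, Jensen's inequality and (S.14), the Kullback–Leibler divergence between the two laws of $\mathcal D$ is at most
$$\alpha_1^2r(\mathbf f)^2+N^2\alpha_1^4\le C(\log K)/K\to0 .$$
By Pinsker's inequality, the total variation distance between the two laws of $B$ tends to zero. This remains true after conditioning the labels on $\mathcal E$, which we now do.

**Step 4: The responses.** Let $\bar x$ be the average entry of $x$. Take $\beta_X=0$ and
$$\beta_Z=(\sqrt N\,\bar x\,1_L^\top z)^{-1}=\|\psi_\omega\|+o(1)\in[0,2].$$
Then $Z\beta_Z=L^{-1}(1_N+\bar S\bar S^\top\tilde x)$, where $\tilde x=x/\bar x-1_N$. Given the label counts, $\tilde x$ is exchangeable, sums to zero, and has entries $O(\kappa)$. Therefore
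$$\mathbb E\|\bar S^\top\tilde x\|^2\le R\,\mathbb E\|\tilde x\|^2/(N-1)\le C\kappa^2 .$$
So replacing $y$ by $L^{-1}1_N+\varepsilon$ changes either joint law of $(X,y,B)$ by at most $C\kappa$ in total variation.

For small $\kappa$, Step 3 now shows that the two joint laws are eventually within distance $1/4$. Every test then has error probability at least $3/8$ under one of the hypotheses. By (S.12), an estimate within $c_*/3$ of $\beta_Z$ identifies $\omega$. This proves the bound with $c=c_*/3$. The last assertion of the theorem follows by combining it with Theorem 1(i). ∎

## S4. Proof of Theorem 3

**(i)** Put $W=E_0+\mathrm iE'$. By (F2), the event $\mathcal W=\{\|W\|\le\delta/4\}$ has high probability. On it, define
$$\Pi(W)=\frac1{2\pi\mathrm i}\oint_{|z-\lambda|=\delta/2}(z-B_0-W)^{-1}dz .$$
The resolvent has norm at most $4/\delta$ on the contour. So $\Pi$ is $(8/\delta)$-Lipschitz on $\{\|W\|\le\delta/4\}$, and it has rank one by continuity. Every eigenvalue of $B_0+W$ is within $\delta/4$ of the spectrum of $B_0$, so $\Pi(W)=\check\Pi$.

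Both $\mathcal W$ and the law of $W$ are invariant under $W\mapsto e^{\mathrm it}W$. The map $\zeta\mapsto\Pi(\zeta W)$ is holomorphic near the closed unit disk. The mean value property therefore gives
$$\mathbb E[\Pi(W)|\mathcal W]=\Pi(0)=uu^\top .$$

Fix a unit vector $v$. Extend the real and imaginary parts of $v^\top\Pi(W)q$ to all $W$ as $(8/\delta)$-Lipschitz functions in the Frobenius norm. By the Gaussian Poincaré inequality, an $a$-Lipschitz function of a standard normal vector has variance at most $a^2$. So the extensions have variance $O(\delta^{-2})$. Conditioning on $\mathcal W$, which has probability at least $1/2$, at most doubles a variance. Hence $v^\top(\check\Pi-uu^\top)q=O_P(1/\delta)$.

Apply this to $v=q$ and to the columns of $Q$. Since $q^\top u\ge\rho$, we get $\check\theta-\theta=O_P(1/\delta)=o_P(N^{-1/2})$. Lemma 1 gives (3.1).

**(ii)** Pass to a subsequence on which $d_N\le M\sqrt N$. Pair the nodes within each community and give each pair opposite signs. This yields a unit vector $v$ with $S^\top v=0$ and $\|v\|_\infty\le2/\sqrt N$. Put
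$$x_t=(\cos t)1_N/\sqrt N+(\sin t)v,\qquad B_0(t)=M\sqrt N\,e_1e_1^\top\otimes x_tx_t^\top .$$
For small $t$, this network belongs to $\mathcal B_N(d_N)$ and has $Z=L^{-1}(\cos t)1_N$.

Fix small $t_0,\eta>0$. Compare the parameters $(t,\beta_Z)=(t_0,1)$ and $(t_1,\beta_1)$, where
$$\cos t_1=\frac{\cos t_0}{1+\eta N^{-1/2}},\qquad\beta_1=(1+N^{-1/2})(1+\eta N^{-1/2}).$$
Put $h=\cos t_0/(L\sigma_y)$. The two means of $y$ are at distance $h\sigma_y$. Also $\|B_0(t_1)-B_0(t_0)\|_F\le C\eta$, with $C$ independent of $\eta$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\frac12\sqrt{h^2+C\eta^2})$, where $\Phi$ is the standard normal distribution function.

Suppose an estimator $T$ satisfied (3.1) along both sequences. Then $\sqrt Nh(T-1)$ would converge to $\mathcal N(0,1)$ along the first and to $\mathcal N(h(1+\eta),1)$ along the second. Thresholding it would give a test whose error sum tends to $2\Phi(-\frac12h(1+\eta))$. For small $\eta$ this is below the Neyman–Pearson bound, a contradiction. ∎

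The same family justifies the remark after Assumption 1. Fix two distinct small positive angles $t_0,t_1$. For $j=0,1$, take $B_0=B_0(t_j)$, $\beta_Z=1/\cos t_j$ and the deterministic error $E_0=B_0(t_0)-B_0(t_j)$. Then $\|E_0\|^2=O(N)$, and the two models produce identical data with different values of $\beta_Z$.
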